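# Limits of third-order sensitivity analysis for relaxed optimal control problems with polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans, Pfeiffer and Serea obtained a second-order expansion of the value $V(\theta)$ of a perturbed relaxed optimal control problem with final-state constraints, under hypotheses which allow several multipliers. We show that these hypotheses ensure neither the existence nor the computability of a third-order term, even when the data and the reference control are polynomials with rational coefficients. One such problem has $V(\theta)=\theta^3\sin\log\theta$ for small $\theta>0$. Within a single family of such problems, $V(\theta)/\theta^3$ can follow any computable sequence of rationals in $[0,1]$. In this class of problems, the coefficients of orders one and two are always computable real numbers, whereas the coefficients of order three which occur are exactly the limits of computable sequences of rationals.

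**Key-words:** optimal control, sensitivity analysis, Young measures, Pontryagin multipliers, computability, Diophantine equations.

## 1 Introduction

Consider a relaxed optimal control problem with final-state constraints, depending on a parameter $\theta\ge0$. Bonnans, Pfeiffer and Serea [7] proved that, near an $R$-strong solution, its value satisfies
$$V(\theta)=V(0)+V_1\theta+V_2\theta^2+o(\theta^2).$$
They assume a qualification condition, the equality of the values of two linearized problems, and second-order sufficient conditions of the type introduced in [6]. The coefficients $V_1$ and $V_2$ are the values of auxiliary problems, and the rescaled solutions converge along subsequences. We ask whether this analysis can be continued to the third order.

For polynomial data, one may expect so. The value of a finite-dimensional polynomial program is a semi-algebraic function of $\theta$, by the Tarski–Seidenberg theorem. It has a convergent expansion in fractional powers of $\theta$, whether or not the multiplier is unique, and the coefficients are algebraic when the data are rational.

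We show that optimal control problems behave differently. The following statements concern problems which satisfy all the hypotheses of [7], and whose data and reference control are polynomials with rational coefficients.

- There is such a problem with $V(\theta)=\theta^3\sin\log\theta$ for small $\theta>0$. No selection of its rescaled solutions converges, so the extraction of subsequences in [7] cannot be avoided (theorem 18).
- There is one family of such problems, indexed by a single rational constant in the constraints, in which $V(\theta)/\theta^3$ can follow any computable sequence of rationals in $[0,1]$ (theorem 13). The existence of a third-order expansion is undecidable in this family.
- The numbers $V_1$ and $V_2$ are always computable. The third-order coefficients which occur are exactly the limits of computable sequences of rationals (theorem 17).

Thus a third-order coefficient may exist although no algorithm approximates it with a certified error. This rules out any general formula for it which could be evaluated numerically. Our problems have several multipliers, and we do not try to minimize the numbers of controls and constraints.

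The idea is that minimizing over a control can solve a linear differential equation whose coefficients are themselves optimized. For example, with $\dot\zeta=u\in\mathbb C$ and $\zeta_0=h$, we will see that for $\theta\in(0,1]$,
$$\theta\sin\log\theta=\min_{h\in[0,1],\,u}\ \frac12\int_0^1\big|(h+(1-h)t)u_t+4i(1-h)\zeta_t\big|^2dt+h^3\operatorname{Im}\zeta_1+\frac{h^5}2+2|\theta-h^4|.$$
The minimizing controls are uniformly bounded. We prove that if a function $g$ has a representation of this kind, then $\theta^2g(\theta)$ is the value of a problem satisfying the hypotheses of [7].

Optimal cost functions which are not subanalytic were found by Łojasiewicz and Sussmann [10], and occur in sub-Riemannian geometry in the presence of abnormal minimizers [3]. Shapiro [14] constructed a convex set, which is not semi-algebraic, whose metric projection is not directionally differentiable. Wachsmuth [18] showed that in infinite dimension a second-order sufficient condition does not ensure the existence of perturbed solutions. Bondar and Pechen [5] encoded Diophantine equations in digitized quantum control. To our knowledge, neither the failure of a third-order expansion nor a non-computable coefficient was known for polynomial data under qualification and second-order sufficient conditions.

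We borrow three classical devices: exact penalization, the reduction of polynomial programs to quadratic ones [15], and Richardson's use of the sine function to test integrality [13].

Section 2 recalls the results of [7], and section 3 constructs problems with a prescribed value function. The universal family is built in section 4, and the third-order coefficients are characterized in section 5. Section 6 contains the explicit example, and identifies a stronger hypothesis which excludes it.

## 2 Framework

### 2.1 Setting

Let $U_R$ be the closed ball of $\mathbb R^m$ with center $0$ and radius $R$. We write $\mathcal M_R^Y$ for the set of measurable families $(\mu_t)_{t\in[0,T]}$ of probability measures on $U_R$. We write $\mathcal M_2^Y$ for the set of such families on $\mathbb R^m$ with
$$\|\nu\|_2^2:=\int_0^T\!\!\int|u|^2\,d\nu_t(u)\,dt<\infty.$$
Classical controls are identified with families of Dirac masses, and $d_1,d_2$ are the Wasserstein distances of [7], which extend the $L^1$- and $L^2$-distances. The state equation is
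$$\dot y_t=\int f(u,y_t,\theta)\,d\mu_t(u),\qquad y_0=y^0(\theta).$$
Let $\bar u$ be a classical control with $\|\bar u\|_\infty<R$, and let $\bar y$ be its trajectory for $\theta=0$. With $K=\{0_{n_E}\}\times\mathbb R_-^{n_I}$, set
$$V(\theta)=\min_{\mu\in\mathcal M_R^Y}\ \phi(y_T,\theta)\quad\text{s.t.}\quad\Phi(y_T,\theta)\in K,\quad\|y-\bar y\|_\infty\le\eta.\tag{$\mathcal P_\theta$}$$
The data are $C^{2,1}$. Only their values near a compact set matter. As in [7], $\eta>0$ is fixed and sufficiently small.

**Definition 1.** The problem is *polynomial* if $T$ and $R$ are rational and if $f$, $y^0$, $\phi$, $\Phi$ and $t\mapsto\bar u_t$ are polynomials with rational coefficients.

### 2.2 The second-order expansion

The argument $[t]$ stands for $(\bar u_t,\bar y_t,0)$, and derivatives of $\phi$ and $\Phi$ are taken at $(\bar y_T,0)$. Set $H[p]=pf$ and $\Phi[\lambda]=\phi+\lambda\Phi$. The costate $p^\lambda$ solves $-\dot p=pf_y[t]$, $p_T=\Phi_y[\lambda]$. Let
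$$\Delta H[\lambda](t,u)=H[p^\lambda_t](u,\bar y_t,0)-H[p^\lambda_t][t],\qquad \mathcal L_\theta(\lambda)=p_0^\lambda y^0_\theta(0)+\int_0^TH_\theta[p^\lambda_t][t]\,dt+\Phi_\theta[\lambda].$$
An element $\lambda$ of the normal cone $N_K(\Phi(\bar y_T,0))$ is a *Lagrange multiplier* if $H_u[p_t^\lambda][t]=0$ for a.a. $t$. It is a *Pontryagin multiplier* if $\Delta H[\lambda](t,\cdot)\ge0$ on $U_R$ for a.a. $t$. These two sets are denoted by $\Lambda^L$ and $\Lambda^P$. Let $V_1$ be the maximum of $\mathcal L_\theta$ on $\Lambda^P$, and let $\Lambda^*$ be the set of maximizers.

For $\vartheta\in\{0,1\}$ and $\nu\in\mathcal M_2^Y$, let $z$ solve $\dot z_t=\int f'[t](v,z_t,\vartheta)\,d\nu_t(v)$, $z_0=\vartheta y_\theta^0(0)$, and set
$$\Omega_\vartheta[\lambda](\nu)=\int_0^T\!\!\int H''[p_t^\lambda][t](v,z_t,\vartheta)^2\,d\nu_t(v)\,dt+\Phi''[\lambda](z_T,\vartheta)^2+\vartheta^2p_0^\lambda y^0_{\theta\theta}(0).$$
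Let $C_\vartheta$ be the set of those $\nu$ for which $\phi'(z_T,\vartheta)=\vartheta V_1$ and $\Phi'(z_T,\vartheta)\in T_K(\Phi(\bar y_T,0))$. Finally, let $\mathcal C$ be the closed cone generated by the final values of the Pontryagin linearizations
$$\dot\xi_t=f_y[t]\xi_t+\int f(u,\bar y_t,0)\,d\mu_t(u)-f[t],\qquad\xi_0=0,\qquad\mu\in\mathcal M_R^Y.$$

The following list gathers condition (2.9) and hypotheses 2, 35 and 50 of [7].

**Hypothesis 2.** There exists $\alpha>0$ such that:

1. $\bar u$ solves $(\mathcal P_0)$;
2. $0$ is interior to $\Phi(\bar y_T,0)+\Phi_y\,\mathcal C-K$;
3. $\sup_{\Lambda^L}\mathcal L_\theta=V_1$;
4. for some $\lambda$ in the relative interior of $\Lambda^*$,
$$\Delta H[\lambda](t,u)\ge\alpha|u-\bar u_t|^2\quad\text{for a.a. }t\text{ and all }u\in U_R;\tag{2.1}$$
5. $\max_{\lambda\in\Lambda^*}\Omega_0[\lambda](\nu)\ge\alpha\|\nu\|_2^2$ for all $\nu\in C_0$.

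**Theorem 3** ([7, theorems 16, 22, 53, 54 and remark 55]). *Under hypothesis 2, $\Lambda^P$ is non-empty and compact, and the following statements hold.*

*(i) If $\theta$ and $d_1(\mu,\bar u)$ are small, there is a relaxed control $\mu'$ satisfying the final-state constraints with $d_1(\mu,\mu')=O(\operatorname{dist}(\Phi(y_T,\theta),K))$, where $y$ is the trajectory of $\mu$.*

*(ii) The solutions $(\mu^\theta,y^\theta)$ of $(\mathcal P_\theta)$ satisfy $d_2(\mu^\theta,\bar u)+\|y^\theta-\bar y\|_\infty=O(\theta)$.*

*(iii) $V(\theta)=V(0)+V_1\theta+V_2\theta^2+o(\theta^2)$, where*
$$2V_2=\min_{v\in C_1\cap L^2}\ \max_{\lambda\in\Lambda^*}\ \Omega_1[\lambda](v).\tag{2.2}$$

If the remainder in (iii) equals $V_3\theta^3+o(\theta^3)$ for some real number $V_3$, we say that $V$ has a *third-order expansion*, with *third-order coefficient* $V_3$.

## 3 Problems with a prescribed value function

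In this section $T=1$, and all polynomials have rational coefficients. A *box* is a product of compact intervals, possibly reduced to points, with rational endpoints.

### 3.1 Basic tools

For $\nu\in\mathcal M_2^Y$, we now write $z_t=\int_0^t\int u\,d\nu_s(u)\,ds$. A *moment* is a functional
$$I(\nu)=\int_0^1\!\!\int q(t,u,z_t)\,d\nu_t(u)\,dt,$$
where $q$ is a polynomial of degree at most two in $(u,z)$. The coordinates of $z_1$ are moments.

**Definition 4.** A real function $G$ on a box $B$ is *representable* if there exist a box $X$, a dimension $m$, a finite vector $I$ of moments, finitely many polynomials $P_j$ and $\rho>0$ such that for all $b\in B$,
$$G(b)=\min_{x\in X,\ \nu\in\mathcal M_2^Y}\ \max_j\ P_j(b,x,I(\nu)),\tag{3.1}$$
and the minimum is attained at some $(x,u)$ with $u$ classical and $\|u\|_\infty\le\rho$.

**Lemma 5.** *(i) Polynomials are representable. Representability is preserved by sums, finite maxima, multiplication by positive rationals, addition of dummy variables, restriction to a smaller box, and minimization with respect to some of the variables.*

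*(ii) Let $G$ be representable on $B\times J$, where $J$ is an interval, and uniformly Lipschitz in its last variable. Let $\psi:B\to J$ be representable. If $-\psi$ is representable, or if $G$ is nondecreasing in its last variable, then $b\mapsto G(b,\psi(b))$ is representable.*

*Proof.* For a sum or a maximum, take the product of the two boxes $X$ and the product of the two control spaces. Each group of moments depends only on the corresponding marginal of $\nu$, so the two minimizations are independent. The rest of (i) is immediate.

For (ii), let $L$ be an integer Lipschitz constant. In the two cases, $G(b,\psi(b))$ equals respectively
$$\min_{s\in J}\ G(b,s)+L\max\{\psi(b)-s,\ s-\psi(b)\}\quad\text{and}\quad\min_{s\in J}\ G(b,s)+L\max\{\psi(b)-s,\ 0\}.$$
We conclude with (i). ∎

### 3.2 Three linear-quadratic problems

For $h\in(0,1]$ and $w\in[0,4]$, set
$$S(h,w)=h^4\sin(w/h),\qquad E(h)=h^5e^{-1/h},\qquad\Gamma(h)=h^4\sin(4\log h).$$
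We extend these functions by $0$ at $h=0$.

**Lemma 6.** *The functions $S$, $-S$, $E$ and $\Gamma$ are representable. So are the functions $\pm S(h,\pi w)$ on $[0,1]^2$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, set $\zeta_t=\zeta_0+z_t$, and consider
$$J(\nu)=\int_0^1\!\!\int|\beta_tu-\omega\zeta_t|^2\,d\nu_t(u)\,dt+2h^3\operatorname{Im}\zeta_1,$$
with one of the following choices of $(\beta,\omega,\zeta_0)$.

| $\beta_t$ | $\omega$ | $\zeta_0$ | $\min J$ |
|---|---|---|---|
| $h$ | $iw$ | $\pm h$ | $\pm2S(h,w)-h^4$ |
| $h$ | $-1/2$ | $0$ | $E(h)-h^5$ |
| $h+(1-h)t$ | $-4i(1-h)$ | $h$ | $2\Gamma(h)-h^5$ |

Expanding the square shows that $J$ is a polynomial in $h$, $w$ and finitely many moments. We have to check the last column and to find uniformly bounded minimizers. If $h=0$, then $J\ge0$, with equality for $u=0$.

Let $h>0$. Set $r_t=\beta_t\dot\zeta_t-\omega\zeta_t$ and $Z_t=\exp\int_t^1(\omega/\beta_s)\,ds$. Then
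$$\zeta_1=Z_0\zeta_0+\int_0^1\frac{Z_tr_t}{\beta_t}\,dt.$$
Using Jensen's inequality and completing the square, we obtain
$$J(\nu)\ge\int_0^1\Big|r_t+\frac{ih^3\overline{Z_t}}{\beta_t}\Big|^2dt+2h^3\zeta_0\operatorname{Im}Z_0-h^6\int_0^1\frac{|Z_t|^2}{\beta_t^2}\,dt,$$
with equality for classical controls. The first integral vanishes for $u=\dot\zeta$, where $\zeta$ solves $\beta\dot\zeta=\omega\zeta-ih^3\overline Z/\beta$. Since $\beta\ge h$ and $\operatorname{Re}\omega\le0$, this solution satisfies
$$|r_t|\le h^2,\qquad|\zeta_t|\le2h,\qquad|u_t|\le2|\omega|+1\le9.$$

In the first row, $Z_0=e^{iw/h}$ and $\int|Z|^2/\beta^2=h^{-2}$. In the second, $\int|Z|^2/\beta^2=(1-e^{-1/h})/h$. In the third, $Z_0=e^{4i\log h}$ and $\int|Z|^2/\beta^2=1/h$. This proves the table, and hence the first statement.

For $s\in[3,4]$, we have $2|S(1,s)|=2|\sin s|\ge|s-\pi|$. Therefore, for $w\in[0,1]$,
$$\pm\pi w=\min_{s\in[3,4]}\ \pm sw+2\max\{S(1,s),-S(1,s)\}.$$
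The second statement follows from lemma 5. ∎

### 3.3 A realization principle

We fix a function $g(\theta,\tau)$ on $[0,1]^2$, together with a representation (3.1). We first make this representation quadratic.

**Lemma 7.** *On a larger control space, with variable $v$ and associated primitive $z$, there exist functionals*
$$G_i(\nu)=\int_0^1\!\!\int q_i(t,v,z_t)\,d\nu_t(v)\,dt+r_i(z_1)+a_i\theta+b_i\tau,\qquad i=0,\dots,N,$$
*with $a_i,b_i$ rational and $q_i,r_i$ polynomials of degree at most two in $(v,z)$, such that:*

*(i) $q_0=|v|^2$, $r_0=-M$ for an integer $M$, and $a_0=b_0=0$;*

*(ii) $g(\theta,\tau)=\min_\nu\max_iG_i(\nu)$, and the minimum is attained at a classical control $v^*$ bounded uniformly in $(\theta,\tau)$;*

*(iii) at every minimizer, a fixed block of coordinates of $z_1$ is the $x$-component of a minimizer in (3.1).*

*Proof.* Let $d\ge1$ bound the degrees of the $P_j$. Let $W(\theta,\tau,x,I)$ be the vector of all monomials of degrees $1$ to $d$ in these variables. Then $P_j=\ell_j\circ W$, with $\ell_j$ affine.

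Take $v=(u,u')$, where $u'$ has one coordinate for each monomial. Let $w=\int_0^1\int u'\,d\nu_t\,dt$ be the corresponding block of $z_1$. Denote by $(e_l)_l$ the finite list consisting of:

- the expressions $\pm(w_\theta-\theta)$, $\pm(w_\tau-\tau)$ and $\pm(w_{I_k}-I_k(\nu))$;
- the expressions $\pm(w_{ab}-w_aw_b)$, for nonconstant monomials $a,b$ with $\deg(ab)\le d$;
- the differences between the coordinates of $w_x$ and their bounds, signed so that they are all nonpositive exactly when $w_x\in X$.

Set $\varepsilon=\max_le_l\ge0$, and let $x(w)$ be the projection of $w_x$ on $X$.

For a minimizer $(x,u)$ as in definition 4, put $v^*=(u,W(\theta,\tau,x,I(u)))$. These controls are uniformly bounded, and so is $g$. Choose an integer $M$ such that $M\ge\|v^*\|_2^2+|g(\theta,\tau)|$ for all $(\theta,\tau)$.

On the set $\{\|\nu\|_2^2\le2M\}$, both $w$ and $I(\nu)$ are bounded. An induction on the degree of the monomials gives, on this set,
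$$|w-W(\theta,\tau,x(w),I(\nu))|=O(\varepsilon).$$
Hence, for a sufficiently large integer $C$, we have on the same set
$$\max_j\ell_j(w)+C\varepsilon\ \ge\ \max_jP_j(\theta,\tau,x(w),I(\nu))+\varepsilon\ \ge\ g(\theta,\tau)+\varepsilon.\tag{3.2}$$

Let $G_1,\dots,G_N$ be the functionals $\ell_j(w)+Ce_l$. Their maximum is the left-hand side of (3.2). If $\|\nu\|_2^2>2M$, then $G_0(\nu)>M\ge g$. Thus $\max_iG_i\ge g$ everywhere. At $v^*$, we have $\varepsilon=0$, $\max_j\ell_j(w)=g$ and $G_0\le g$. This proves (ii).

At any minimizer, both inequalities in (3.2) are equalities and $\varepsilon=0$. This proves (iii), with the block $w_x$. ∎

**Theorem 8** (Realization principle). *Let $g$ be representable on $[0,1]^2$. There exist polynomial data, with $y^0=0$, only inequality constraints, and $\tau$ appearing only in $\Phi$, such that for all $R,\eta>0$ and $\tau\in[0,1]$:*

*(i) hypothesis 2 holds at $\bar u=0$;*

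*(ii) for small $\theta\ge0$, $V(\theta)=\theta^2g(\theta,\tau)$, and this value is attained by a classical control;*

*(iii) for small $\theta>0$, a fixed block of the integral $\int_0^1\int u\,d\mu_t(u)\,dt$ of any solution $\mu$ equals $\theta x$, where $x$ is the $x$-component of a minimizer in (3.1).*

*Proof.* ▷ *First step: the problem.* With the notation of lemma 7, set
$$\hat q_i(t,v,z,\theta)=\theta^2q_i(t,v/\theta,z/\theta),\qquad\hat r_i(z,\theta)=\theta^2r_i(z/\theta).$$
These are polynomials, homogeneous of degree two in $(v,z,\theta)$. The control is $(v,\sigma)$, with $\sigma\in\mathbb R$. The state is $(t,z,s,\tilde s,\chi_0,\dots,\chi_N)$. It starts at $0$ and follows
$$\dot t=1,\qquad\dot z=v,\qquad\dot s=\sigma,\qquad\dot{\tilde s}=\sigma^2,\qquad\dot\chi_i=\hat q_i(t,v,z,\theta).$$
The cost and the final-state constraints are
$$\phi=s+\tilde s-s^2,\qquad\Phi_i=\chi_i+\hat r_i(z,\theta)+\theta^2(a_i\theta+b_i\tau)-s\le0,\quad i=0,\dots,N.$$

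▷ *Second step: the value.* By the Cauchy–Schwarz inequality, $\tilde s_1\ge s_1^2$, so the cost is at least $s_1$. For $\theta=0$, the constraint $\Phi_0\le0$ gives $s_1\ge0$. Hence $\bar u=0$ is a global solution, with value $0$.

For $\theta>0$, let $\nu$ be the image of a feasible control under $(v,\sigma)\mapsto v/\theta$. Then $\Phi_i=\theta^2G_i(\nu)-s_1$. The cost is therefore at least
$$\theta^2\max_iG_i(\nu)\ge\theta^2g(\theta,\tau).$$
The classical control $(\theta v^*,\theta^2g(\theta,\tau))$ satisfies the final-state constraints and has cost $\theta^2g(\theta,\tau)$. This control and the deviation of its trajectory from $\bar y$ are uniformly $O(\theta)$, so it is feasible for small $\theta$. This proves (ii). It also shows that, for any solution, $\nu$ minimizes $\max_iG_i$. Statement (iii) follows from lemma 7.

▷ *Third step: the hypotheses.* We have already checked item 1 of hypothesis 2. Along the reference trajectory, $f_y[t]=0$ and all the constraints are active. The constant control $(0,R)$ has a Pontryagin linearization with $\Phi_y\xi_T=-R(1,\dots,1)$, which proves item 2.

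The costates are constant. For $\lambda\ge0$,
$$\Delta H[\lambda](t,(v,\sigma))=\Big(1-\sum_i\lambda_i\Big)\sigma+\sigma^2+\sum_i\lambda_i\hat q_i(t,v,0,0).$$
For $\lambda^0=(1,0,\dots,0)$, this equals $\sigma^2+|v|^2$, so $\lambda^0\in\Lambda^P$. All first derivatives of the data with respect to $\theta$ vanish along the reference trajectory. Thus $\mathcal L_\theta\equiv0$, item 3 holds, and $\Lambda^*=\Lambda^P$.

Any $\lambda$ in the relative interior of $\Lambda^P$ can be written $\alpha\lambda^0+(1-\alpha)\lambda'$, with $\alpha\in(0,1]$ and $\lambda'\in\Lambda^P$. Since $\Delta H$ is affine in $\lambda$, this gives (2.1), hence item 4.

Finally,
$$\Omega_0[\lambda^0](\nu)=2\|\nu\|_2^2-2\Big(\int_0^1\!\!\int\sigma\,d\nu_t\,dt\Big)^2.$$
The last integral is the linearized cost, which vanishes on $C_0$. This proves item 5. ∎

## 4 A universal family of problems

### 4.1 Diophantine encoding

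Set $\exp_0(t)=t$ and $\exp_{\ell+1}(t)=2^{\exp_\ell(t)}$. For $t\ge1$, let $\log^*t$ be the least $\ell\ge0$ such that $\exp_\ell(1)\ge t$. This function is nondecreasing, and $\log^*\exp_\kappa(t)\le\log^*t+\kappa$.

We use the following bounded form of the Davis–Putnam–Robinson–Matiyasevich theorem [11]. See [1, 17]. It also follows from the formalization of that theorem in elementary arithmetic [9], combined with Parikh's bounding argument [12].

**Theorem 9.** *Let $A\subset\mathbb N^4$ be decidable in polynomial time. There exist integers $r\ge4$, $\kappa\ge0$ and a polynomial $P\in\mathbb Z[n_1,\dots,n_r]$ such that:*

*(i) if $n\in\mathbb N^r$ and $P(n)=0$, then $(n_1,\dots,n_4)\in A$;*

*(ii) every $(n_1,\dots,n_4)\in A$ extends to a zero $n\in\mathbb N^r$ of $P$ with $\max_in_i\le\exp_\kappa(\max\{n_1,\dots,n_4\})$.*

Number Turing machines by the integers $e\ge1$ whose binary digits encode their programs. A machine prints binary fractions, separated by commas, at most one symbol per step. Let $b_e(\ell)$ be the last fraction completed by machine $e$ during its first $\lfloor\sqrt\ell\rfloor$ steps. If there is none, or if it is not in $[0,1]$, set $b_e(\ell)=0$. The set
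$$A=\{(e,k,p,q)\in\mathbb N^4:\ e,k,q\ge1,\ p/q=b_e(\log^*k)\}$$
is decidable in polynomial time. We fix $r$, $\kappa$ and $P$ as in theorem 9.

Let $d$ be the degree of $P$, and consider the polynomial $\tilde P(h,w)=h^dP(w/h)$. Let $L$ be an integer Lipschitz constant of $\tilde P(h,\cdot)$ on $[0,2]^r$ for the maximum norm, valid for all $h\in[0,1]$. Set
$$a(h)=\frac{h^{d+5}}{L+6}.$$
The function $E$ is increasing and Lipschitz, and maps $[0,1]$ into itself. Let $E_*$ be its $(\kappa+2)$-fold iterate. For $(h,w,x,\gamma)\in[0,1]^{r+3}$, define
$$D=\max\Big\{|\tilde P(h,w)|,\ \max_i|S(h,\pi w_i)|,\ |\tau w_1-h|,\ |xw_2-h|,\ |\gamma w_4-w_3|\Big\},$$
$$F=\max\big\{\gamma\theta+D,\ \ 2\theta-a(h),\ \ 2E_*(x)-\theta\big\},\qquad g(\theta,\tau)=\min_{(h,w,x,\gamma)}F.\tag{4.1}$$
By lemmas 5 and 6, $g$ is representable on $[0,1]^2$.

The quantity $D$ measures the failure of $w/h$ to be an integer zero of $P$. The last two entries of $F$ make each zero useful only for $\theta$ in an interval bounded away from $0$.

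From now on, we fix $e\ge1$ and $\tau=1/e$.

**Lemma 10.** *If $D<a(h)$, there exists an integer $k\ge1$ such that*
$$k<\frac1{a(h)},\qquad x\ge\frac1{2k},\qquad|\gamma-b_e(\log^*k)|\le\frac D{a(h)}.$$

*Proof.* Necessarily $h>0$. Let $n_i\in\mathbb N$ be an integer nearest to $w_i/h$. Then $hn_i\le3/2$. Since $|\sin\pi s|\ge2\operatorname{dist}(s,\mathbb Z)$,
$$|w_i/h-n_i|\le\frac D{2h^4}.\tag{4.2}$$
Consequently,
$$h^d|P(n)|=|\tilde P(h,hn)|\le D+\frac{LD}{2h^3}<h^d.$$
As $P(n)$ is an integer, it vanishes, and $(n_1,\dots,n_4)\in A$. By (4.2) and the last three entries of $D$,
$$\max\{|n_1/e-1|,\ |xn_2-1|,\ |\gamma n_4-n_3|\}\le\frac{2D}{h^4}<\frac h3.\tag{4.3}$$
If $n_1\ne e$, then $|n_1/e-1|\ge1/(n_1+1)\ge h/3$, which contradicts (4.3). Thus $n_1=e$.

Set $k=n_2$, so that $n_3/n_4=b_e(\log^*k)$. We have $k\le3/(2h)<1/a(h)$. The other two inequalities follow from (4.3), since $n_4\ge1$ and $2/h^4\le1/a(h)$. ∎

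### 4.2 Upper and lower estimates

For $\theta>0$, consider the finite set
$$\mathcal W(\theta)=\Big\{k\in\mathbb N\setminus\{0\}:\ E_*\Big(\frac1{2k}\Big)<\theta<\frac1k\Big\}.$$
The function $1/E(1/t)=t^5e^t$ is at least $2^t$ for $t\ge1$, and at most $\exp_2(t)$ for large $t$. Iterating, we obtain for large $k$
$$\frac1{E_*(1/k)}\ge\exp_{\kappa+2}(k),\qquad\frac1{E_*(1/(2k))}\le\exp_{2\kappa+5}(k).\tag{4.4}$$
Since $E_*>0$ on $(0,1]$, all elements of $\mathcal W(\theta)$ are large when $\theta$ is small. Hence, for small $\theta$ and all $k\in\mathcal W(\theta)$,
$$\log^*(1/\theta)-2\kappa-5\le\log^*k\le\log^*(1/\theta).\tag{4.5}$$

**Lemma 11.** *For all small $\theta>0$, there exists $k\in\mathcal W(\theta)$ such that $g(\theta,1/e)\le\theta\,b_e(\log^*k)$.*

*Proof.* Set $h_k=1/\exp_\kappa(k)$, and choose $k$ such that
$$a(h_{k+1})<2\theta\le a(h_k).$$
Then $k\to\infty$ as $\theta\downarrow0$. By (4.4), $E_*(1/k)\le2^{-1/h_{k+1}}$, which is at most $a(h_{k+1})/4$ for large $k$. Therefore
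$$2E_*(1/k)\le\theta\le a(h_k)/2<1/k.\tag{4.6}$$
In particular, $k\in\mathcal W(\theta)$.

Write $b_e(\log^*k)=p/q$ in lowest terms. For large $k$, the integer $q$ has at most $\sqrt{\log^*k}$ binary digits, so $\max\{e,p,q\}\le k$. By theorem 9, $(e,k,p,q)$ extends to a zero $n$ of $P$ with $h_kn\in[0,1]^r$.

At the point $(h,w,x,\gamma)=(h_k,h_kn,1/k,p/q)$, we have $D=0$. The last two entries of $F$ are nonpositive by (4.6). Thus $F=\theta p/q$. ∎

**Lemma 12.** *For all small $\theta>0$, there exists $k\in\mathcal W(\theta)$ such that $g(\theta,1/e)\ge\theta\,b_e(\log^*k)$.*

*Proof.* Take a minimizer in (4.1). If $F\ge\theta$, any element of $\mathcal W(\theta)$ is suitable, and this set is non-empty by lemma 11.

Otherwise, $D<\theta<a(h)$ and $E_*(x)<\theta$. The integer $k$ of lemma 10 then belongs to $\mathcal W(\theta)$, and
$$F\ge\gamma\theta+D\ge\theta\,b_e(\log^*k)+D\Big(1-\frac\theta{a(h)}\Big)\ge\theta\,b_e(\log^*k).\qquad∎$$

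### 4.3 Third-order behavior of the value function

**Theorem 13.** *There exists a family of polynomial problems, indexed by the integers $e\ge1$ and satisfying hypothesis 2, with the following properties. The problems differ only by the value $\tau=1/e$ of one constant in $\Phi$. If machine $e$ prints an infinite sequence $(c_j)_j$ of rationals in $[0,1]$, then there is a sequence $\theta_j\downarrow0$ such that, for all large $j$,*
$$V(\theta_j)=c_j\theta_j^3,\qquad\min\{c_j,c_{j+1}\}\le\frac{V(\theta)}{\theta^3}\le\max\{c_j,c_{j+1}\}\quad\text{for all }\theta\in[\theta_{j+1},\theta_j].$$
*In particular, $V$ has a third-order expansion if and only if $(c_j)_j$ converges, and then $V_3=\lim c_j$.*

*Proof.* Apply theorem 8 to the function (4.1), with $R=1$. For small $\theta>0$, we have $V(\theta)/\theta^3=g(\theta,1/e)/\theta$. By lemmas 11 and 12 and by (4.5), this quotient lies between the minimum and the maximum of $b_e(\ell)$ over the integers $\ell$ satisfying
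$$\log^*(1/\theta)-2\kappa-5\le\ell\le\log^*(1/\theta).\tag{4.7}$$

Let $s_j$ be the step at which the machine completes $c_j$. This sequence is strictly increasing, and $b_e(\ell)=c_j$ for $s_j^2\le\ell<s_{j+1}^2$. Set
$$\ell_j=s_{j+1}^2-1,\qquad\theta_j=1/\exp_{\ell_j}(1).$$
For large $j$, we have $\ell_j-s_j^2\ge2s_j\ge2\kappa+5$. The range (4.7) is then contained in $[s_j^2,s_{j+1}^2)$ when $\theta=\theta_j$. It is contained in $[s_j^2,s_{j+2}^2)$ when $\theta\in[\theta_{j+1},\theta_j]$. The theorem follows. ∎

**Corollary 14.** *In the family of theorem 13, no algorithm decides from $e$ whether $V$ has a third-order expansion. Moreover, no algorithm distinguishes the indices for which $V(\theta)=0$ near $0$ from those for which $V(\theta)=\theta^3$ near $0$.*

*Proof.* Given a Turing machine, let $c_j=1$ if it halts within $j$ steps, and $c_j=0$ otherwise. We can compute the number of a machine printing $(c_j)_j$. Near $0$, the corresponding value function is $\theta^3$ if the given machine halts, and $0$ if it does not. Similarly, the sequence $c_j(1+(-1)^j)/2$ converges if and only if the given machine does not halt. Either algorithm would therefore solve the halting problem. ∎

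## 5 The set of third-order coefficients

A real number is *computable* if some algorithm, given $k$, returns a rational within $1/k$ of it. It is *limit-computable* if it is the limit of a computable sequence of rationals. The second class is strictly larger. For example, it contains the non-computable number $\sum4^{-e}$, where $e$ runs over the machines which halt.

In the next two lemmas, we fix a polynomial problem satisfying hypothesis 2. The algorithms may depend on this problem. They may thus contain finitely many rational constants, such as error bounds or the list of active constraints.

We use three standard facts. Computable numbers form a field. Bounded solutions of polynomial differential equations with computable data are computable, by Euler's scheme. The extrema of a computable Lipschitz function over a ball, a sphere or a polytope with computable parameters, or over a product of these, are computable by search on a grid.

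### 5.1 Computation of the value and of the first two coefficients

**Lemma 15.** *There exist $\theta_0>0$ and an algorithm which approximates $V(\theta)$ to any prescribed accuracy, for all rational $\theta\in[0,\theta_0]$.*

*Proof.* By Gronwall's lemma, trajectories near $\bar y$ depend in a Lipschitz way on $\theta$ and on the control, for the distance $d_1$. Theorem 3(i) therefore gives rationals $\delta,\theta_0,C>0$ such that
$$J(\mu,\theta):=\phi(y_T,\theta)+C\operatorname{dist}(\Phi(y_T,\theta),K)\ge V(\theta)$$
whenever $d_2(\mu,\bar u)\le\delta$ and $\theta\le\theta_0$. Here $\delta$ and $\theta_0$ are taken so small that the restored control $\mu'$ has its trajectory within $\eta$ of $\bar y$. By theorem 3(ii), we can also assume that $d_2(\mu^\theta,\bar u)\le\delta/2$.

Let $\mathcal U_N$ be the set of controls which are constant on each of $N^{m+2}$ equal subintervals of $[0,T]$, take values in $U_R\cap N^{-1}\mathbb Z^m$, and satisfy $\|u-\bar u\|_2\le\delta$. This finite set can be listed, and $J$ can be computed on it.

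Divide $[0,T]$ into $N$ equal intervals. On each of them, take the time average of $\mu^\theta$, push it to the grid by rounding coordinates towards zero, and round its weights to multiples of $N^{-m-1}$ with sum one. There are $O(N^m)$ grid points, so the Wasserstein error is $O(1/N)$. Realize these weights as proportions of time spent at the grid points. The resulting control $u$ satisfies, for every Lipschitz function $\psi$,
$$\sup_t\Big|\int_0^t\Big(\psi(s,u_s)-\int\psi(s,\cdot)\,d\mu_s^\theta\Big)ds\Big|=O(1/N),$$
with a constant proportional to the Lipschitz norm of $\psi$.

Taking $\psi=|u-\bar u_s|^2$ shows that $u\in\mathcal U_N$ for large $N$. Taking $\psi=f(u,y_s^\theta,\theta)$ and applying Gronwall's lemma gives
$$V(\theta)\le\min_{u\in\mathcal U_N}J(u,\theta)\le V(\theta)+O(1/N),$$
uniformly in $\theta\le\theta_0$. The lemma follows. ∎

**Lemma 16.** *The numbers $V(0)$, $V_1$ and $V_2$ are computable.*

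*Proof.* For $V(0)$ and $V_1$, use lemma 15 and the estimate $V_1=k(V(1/k)-V(0))+O(1/k)$. For $V_2$, we approximate (2.2).

▷ *First step: the multipliers.* The function $H_u[p^\lambda_t][t]$ is continuous in $t$ and affine in $\lambda$. There are thus finitely many rational times such that it vanishes identically as soon as it vanishes at these times. Consequently, $\{\lambda\in\Lambda^L:\mathcal L_\theta(\lambda)=V_1\}$ is a polyhedron with computable coefficients. Let $\Pi$ be its intersection with a box containing $\Lambda^*$. The vertices of $\Pi$ are computable.

For $\lambda\in\Pi$, set
$$\psi(\lambda)=\inf\Big\{\frac{\Delta H[\lambda](t,u)}{|u-\bar u_t|^2}:\ t\in[0,T],\ u\in U_R\setminus\{\bar u_t\}\Big\}.$$
Write $u=\bar u_t+\rho(u'-\bar u_t)$, with $|u'|=R$ and $\rho\in(0,1]$. The quotient becomes
$$\frac1{|u'-\bar u_t|^2}\int_0^1(1-s)\,H_{uu}[p_t^\lambda]\big(\bar u_t+s\rho(u'-\bar u_t),\bar y_t,0\big)(u'-\bar u_t)^2\,ds.$$
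This expression is computable and Lipschitz, up to $\rho=0$. Hence $\psi$ is computable, Lipschitz and concave.

We have $\Lambda^*=\{\psi\ge0\}$, and $\psi$ is positive somewhere by (2.1). Concavity then gives $\operatorname{dist}(\lambda,\Lambda^*)=O(\psi^-(\lambda))$ on $\Pi$, where $\psi^-=\max\{-\psi,0\}$.

▷ *Second step: exact penalization.* Let $M$ be an integer bounding the $L^2$-norm of a minimizer in (2.2). Let $\operatorname{res}(v)$ be the largest violation of the finitely many affine constraints defining $C_1$. By Hoffman's lemma [8, theorem 2.200], $\operatorname{dist}(v,C_1\cap L^2)=O(\operatorname{res}(v))$. Since $\Omega_1$ is Lipschitz in $(\lambda,v)$ on bounded sets, for a large integer $C$ we have
$$2V_2=\min_{\|v\|_2\le M}\Big\{C\operatorname{res}(v)+\max_{\lambda\in\Pi}\big[\Omega_1[\lambda](v)-C\psi^-(\lambda)\big]\Big\},\tag{5.1}$$
and the inner maximum equals $\max_{\Lambda^*}\Omega_1[\lambda](v)$.

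▷ *Third step: discretization.* Replace $v$ by its averages on $N$ equal intervals. This does not increase $\|v\|_2$, and changes the linearized state by $O(N^{-1/2})$ uniformly. The linearized states are uniformly $1/2$-Hölder, and the coefficients are Lipschitz in time. Therefore $\operatorname{res}(v)$ and all the terms of $\Omega_1$, except the term in $H_{uu}$, change by $O(N^{-1/2})$.

For $\lambda\in\Lambda^*$, the matrix $H_{uu}[p_t^\lambda][t]$ is positive semidefinite. Freezing it on each interval and applying Jensen's inequality shows that the remaining term increases by at most $O(1/N)$.

Restricting (5.1) to these step functions thus changes its value by $O(N^{-1/2})$. The restricted problem is a finite-dimensional min-max of a computable Lipschitz function. Hence $V_2$ is computable. ∎

### 5.2 Characterization

**Theorem 17.** *For every polynomial problem satisfying hypothesis 2, the coefficients $V_1$ and $V_2$ are computable. A real number is the third-order coefficient of some such problem if and only if it is limit-computable.*

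*Proof.* The first statement is lemma 16. If $V_3$ exists, then
$$V_3=\lim_{k\to\infty}\frac{k^3}6\Big(V(3/k)-3V(2/k)+3V(1/k)-V(0)\Big).$$
By lemma 15, the $k$-th term can be computed within $1/k$ for all large $k$. Thus $V_3$ is limit-computable.

Conversely, let $c$ be limit-computable, and let $c_0$ be an integer with $c-c_0\in[0,1]$. After truncation, there is a computable sequence of rationals in $[0,1]$ converging to $c-c_0$. Theorem 13 gives a problem with $V_3=c-c_0$. Adding $c_0\theta^3$ to its cost preserves hypothesis 2 and gives $V_3=c$. ∎

## 6 An explicit example

### 6.1 A log-periodic value function

This example uses only section 3. As in [7], $(\mu\ominus\bar u)/\theta$ denotes the image of $\mu$ under $u\mapsto(u-\bar u_t)/\theta$.

**Theorem 18.** *There exists a polynomial problem satisfying hypothesis 2 such that*
$$V(\theta)=\theta^3\sin\log\theta\quad\text{for all small }\theta>0.$$
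*For any choice of solutions $\mu^\theta$, the family $(\mu^\theta\ominus\bar u)/\theta$ has no narrow limit as $\theta\downarrow0$.*

*Proof.* The function $g(\theta)=\theta\sin\log\theta$, with $g(0)=0$, is $2$-Lipschitz, and $g(h^4)=\Gamma(h)$. Hence
$$g(\theta)=\min_{h\in[0,1]}\ \Gamma(h)+2|\theta-h^4|,$$
and $g$ is representable by lemmas 5 and 6. A second representation is obtained from
$$g(\theta)=\min_{\gamma\in[-1,1]}\max\{\gamma\theta,\ 2g(\theta)-\gamma\theta\}.$$
The maximum equals $g(\theta)+|\gamma\theta-g(\theta)|$. For $\theta>0$, its only minimizer is $\gamma=\sin\log\theta$.

Apply theorem 8 to this second representation, with $\tau=0$ and $R=1$. This gives the value function. Moreover, for any solutions $\mu^\theta$, one fixed coordinate of
$$\int_0^1\!\!\int u\,d\nu^\theta_t(u)\,dt,\qquad\nu^\theta=(\mu^\theta\ominus\bar u)/\theta,$$
equals $\sin\log\theta$. The family $(\nu^\theta)$ is bounded in $\mathcal M_2^Y$, by theorem 3(ii). By uniform integrability, narrow convergence would imply the convergence of these integrals, which is impossible. ∎

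### 6.2 The role of the growth condition

In this example, the growth condition (2.1) holds at every point of the relative interior of $\Lambda^P$. The next result shows that it must fail at some boundary multiplier. Its proof adapts a compactness argument of Agrachev [2] and Trélat [16].

**Proposition 19.** *Assume hypothesis 2 and that the data are real analytic. Assume moreover that every $\lambda\in\Lambda^P$ satisfies (2.1) for some $\alpha>0$. Then, near $0$, $V$ is a convergent power series in $\theta^{1/q}$ for some integer $q\ge1$.*

*Proof.* By theorem 3(ii), the constraint $\|y^\theta-\bar y\|_\infty\le\eta$ is inactive for small $\theta$. Pontryagin's principle for relaxed problems [19] gives a multiplier $(\lambda_0^\theta,\lambda^\theta)$ of norm one, where $\lambda_0^\theta\ge0$ is the weight of the cost, and a costate $p^\theta$. For a.a. $t$, $\mu_t^\theta$ is concentrated on the minimizers of $H[p_t^\theta](\cdot,y_t^\theta,\theta)$ over $U_R$.

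By theorem 3(ii), every cluster point of these multipliers as $\theta\downarrow0$ satisfies the same conditions at $\bar u$. The qualification condition excludes $\lambda_0=0$. After normalizing $\lambda_0^\theta=1$, the costates therefore approach the set $\{p^\lambda:\lambda\in\Lambda^P\}$ uniformly.

Consider the compact set $\{(p_t^\lambda,\bar y_t,0):t\in[0,T],\ \lambda\in\Lambda^P\}$. At each of its points, the Hamiltonian has a unique minimizer on $U_R$, which is interior and nondegenerate. This is (2.1) for almost all $t$, and follows for the other times by passing to the limit. By the implicit function theorem, the minimizer is unique near this set and is an analytic function $u^*(p,y,\theta)$.

Consider the system
$$\dot y=f(u^*(p,y,\theta),y,\theta),\qquad-\dot p=pf_y(u^*(p,y,\theta),y,\theta),\qquad y_0=y^0(\theta).$$
Choose a small compact neighborhood $\mathcal N$ of $\{p_0^\lambda:\lambda\in\Lambda^P\}$ which is a finite union of balls. For $(p_0,\theta)$ near $\mathcal N\times\{0\}$, the solution exists on $[0,T]$, depends analytically on $(p_0,\theta)$, and satisfies $\|y-\bar y\|_\infty<\eta$. For small $\theta$, every optimal trajectory is of this form, with $p_0\in\mathcal N$. Thus
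$$V(\theta)=\min\{\phi(y_T(p_0,\theta),\theta):\ p_0\in\mathcal N,\ \Phi(y_T(p_0,\theta),\theta)\in K\}.$$
This is a bounded subanalytic function of one variable, so it has a convergent Puiseux expansion [4]. ∎
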